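# LOCATING LINES AMONG DEPENDENT POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A source moving at constant velocity leaves a thin line of events in a space–time point pattern. How many events does the line need in order to be found, if the background is not Poisson and its law is unknown? We obtain a threshold by averaging the Poisson information over a conditional intensity, whose reciprocal is assumed integrable. A single scan, using neither a model nor simulation, detects and locates lines above this threshold in every stationary, rapidly mixing background with bounded pair density. For sufficiently narrow lines, a variant does the same in the ETAS earthquake model with power-law kernels. The threshold is sharp, including its constant, for a class of mixing finite-range Gibbs processes, for linear self-exciting processes and, over a narrower range of widths, for smooth mixing Cox processes with intensity bounded below. Beneath it every method fails, even one that knows the background. At a given intensity the Poisson process has the largest threshold. The results are asymptotic. They concern strips of shrinking width and volume at least 1, and line strengths in a range that contains the threshold.

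**KEYWORDS.** Conditional intensity, detection boundary, earthquake, ETAS model, Gibbs process, Palm distribution, point process, scan statistic.

**SHORT TITLE.** Lines among dependent points.

## 1. INTRODUCTION

A disturbance that travels steadily along a geological fault produces earthquakes which, plotted against time, lie close to a line. They are hidden among many other events. Those other events are strongly dependent, since earthquakes have aftershocks.

Hall, Tajvidi and Malin (2006) search for such lines by comparing the count in a thin strip with the counts on either side. For a Poisson background they establish an order-of-magnitude optimality property. They observe that clustering tends to make their test anticonservative, and they see little prospect of removing the Poisson assumption without a specific model and heavy simulation. This leaves two questions. Can the assumption be removed without paying that price? And what is the limit of detection once it has gone?

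We answer both questions for thin strips. Suppose the line contributes, on average, $n$ events to a strip of volume $\mu$, and that there are about $e^H$ distinguishable strips of that shape. The critical value of $n$ solves

$$E\Big\{(n+\mu\lambda)\log\Big(1+\frac{n}{\mu\lambda}\Big)-n\Big\}=H. \tag{1.1}$$

Here $\lambda$ is a random variable, defined through the Palm distribution of the background. It is the Papangelou intensity when the background is a Gibbs process. It is the intensity given the past when events trigger aftershocks.

There are three main conclusions. First, one procedure attains (1.1) throughout a nonparametric class of mixing backgrounds, in any dimension. It knows neither the background nor the length, width or strength of the line, and its critical points are given by a formula. A variant handles the long-range dependence of the epidemic-type aftershock sequence (ETAS) model.

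Secondly, (1.1) cannot be improved in the Gibbs, Cox and self-exciting models of section 3, with an extra restriction on width in the Cox case. Below the threshold no test has worst-case power asymptotically above its level, and no estimator locates the line. In these models, therefore, the procedures lose nothing to first order through ignorance of the background.

Thirdly, dependence helps. The solution of (1.1) never exceeds its value for a Poisson process with the same intensity $\rho$. When $\mu$ is large compared with $H$, the effect of dependence is to replace $\rho$ by the harmonic mean of $\lambda$. This can lower the threshold by an arbitrarily large factor.

Our results are asymptotic, and the tuning constants are chosen to suit the proofs. We make no claim about finite samples, or about strips as wide as the spacing between points. Nor do we prove the converse for every mixing background.

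The statistical study of alignments goes back to Broadbent (1980) and Kendall and Kendall (1980). Optimal detection of lines, filaments and clusters in independent noise is treated by Arias-Castro, Donoho and Huo (2005, 2006), Walther (2010) and Arias-Castro, Candès and Durand (2011). From that literature we take approximating grids, scale-dependent critical points and the truncated second-moment method. Arias-Castro *et al.* (2018) show that a permutation scan loses very little power when the null distribution of independent observations is unknown. Hall and Jin (2010) show that correlation can aid the detection of sparse Gaussian signals. These last two papers are the closest in spirit to ours, but neither concerns point processes.

Loh and Zhu (2007) adjust the scan statistic for spatial correlation by modelling it. Gjoka, Henderson and Oman (2024) find numerically that counts of aligned triads fail to separate filaments from ordinary clusters. Zhou, Xie and Zhu (2026) give a score-based method for localising changes in space–time processes. We know of no earlier sharp threshold for lines in a dependent point pattern.

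Two further ingredients are borrowed. Weighting a point by the reciprocal of its conditional intensity is due to Stoyan and Grabarnik (1991), and underlies the stochastic declustering of Zhuang, Ogata and Vere-Jones (2002). Dividing a statistic by its average over exchangeable copies gives the soft-rank e-value; see Ramdas and Wang (2024, section 1.7).

## 2. METHODOLOGY

Write points as $x=(t,y)\in\mathbb R\times\mathbb R^p$, where $p\ge1$, and put $d=p+1$. Points may carry real marks, such as magnitudes, which we suppress. Let $|\cdot|$ denote the maximum norm and $\|\cdot\|$ volume. We search $D=[0,\ell]^d$. To avoid edge effects, the pattern $Z$ is observed in $W=[-\ell,2\ell]^d$. Limits are as $\ell\to\infty$. Put

$$q=\lceil\log\ell\rceil,\qquad r=\exp\{(\log q)^2\}.$$

Thus $r$ grows faster than every power of $q$, while $r=\ell^{o(1)}$.

A *strip* of duration $b$, width $\delta$ and velocity $v$, with $|v|\le1$, is a set

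$$A=\{(t,y):\ |t-t_0|\le b/2,\ \ |y-y_0-v(t-t_0)|\le\delta/2\}.$$

Its volume is $\mu=b\delta^p$. Define

$$H=H(A)=\log\{(\ell/b)\,(\ell/\delta)^p\,(b/\delta)^p\}.$$

The three factors count the distinguishable times, positions and velocities.

Points will be weighted according to their surroundings. If $x$ belongs to a pattern $\xi$, let $\xi^x=(\xi\setminus\{x\})-x$. A *weight* is a function $g(\xi)$, with positive rational values, that depends only on which of finitely many rational boxes are empty. (A box may also restrict the mark.) Enumerate the countably many weights once and for all. Let $\mathcal G_\ell$ consist of those among the first $q$ that are bounded by $q$ and depend only on $\xi\cap[-q,q]^d$.

Put $I_i=[i(q+1)r,\ i(q+1)r+qr]$. For each $I_i$ contained in the time range of $A$, let the *cell* $A_{i0}$ be the part of $A$ with time in $I_i$. For $|j|\le q^2$, let $A_{ij}$ be its translate by $3rj$ along the first spatial axis. Put $V_{ij}=g(Z^x)$, where $x$ is the lexicographically first point of $Z\cap A_{ij}$, and put $V_{ij}=0$ if there is no such point. Let $\bar V_i$ be the average of $V_{ij}$ over the $M=2q^2+1$ values of $j$. For $u>0$, define

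$$T(A,u,g)=\sum_i\log Q_i,\qquad Q_i=\frac{1+uV_{i0}}{1+u\bar V_i}. \tag{2.1}$$

Call $(A,u,g)$ a *candidate* if $A\subseteq D$, $g\in\mathcal G_\ell$, each of $b,\delta,u$ is an integer power of $1+q^{-1}$, and

$$\delta\le r^{-2},\quad \mu\ge\tfrac12,\quad \ell^{-1}\le u\le q\mu^{-1/2},\quad t_0\in\tfrac bq\mathbb Z,\quad y_0\in\tfrac\delta q\mathbb Z^p,\quad v\in\tfrac{\delta}{qb}\mathbb Z^p.$$

The rule is:

$$\text{report } A \text{ if } T(A,u,g)\ge H(A)+(2p+9)\log q \text{ for some candidate } (A,u,g). \tag{2.2}$$

No conditional intensity is estimated. Searching over the weights costs only $O(\log q)$ in the critical point, whereas $H$ is of size $q$.

For backgrounds with long memory we use a variant. Let $A^+$ have the same axis and duration as $A$, and width $q^2\delta$. Given $x$, let $\bar x$ be the point on the axis with the same time. Let $G(x)$ be the value of $g$ at the part of $Z-\bar x$ with strictly negative times. With $\zeta=q^3\delta$, put

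$$T^+(A,u,g)=\sum_{x\in Z\cap A}\log\{1+uG(x)\}-(1+\zeta)\,q^{-2p}\sum_{x\in Z\cap A^+}uG(x). \tag{2.3}$$

## 3. MODELS AND EXAMPLES

*3.1. Background and line.* The background $X$ is a stationary simple point process on $\mathbb R^d$, with intensity $\rho\in(0,\infty)$. Under $P_0$ we have $Z=X$.

Under $P_A$ we have $Z=X\cup Y$, with $Y$ independent of $X$. The *line events* of $Y$ form a Poisson process of rate $\varepsilon=n/\mu$ on $A$. Each line event $x$ brings *satellites*, such as aftershocks, which form an independent copy of $x+\Xi$. Here $\Xi$ is a finite random pattern, possibly empty. The laws of $X$ and $\Xi$ do not depend on $\ell$.

We use the following conditions, for some constants $B,\gamma>0$.

**(3.1)** The second-order product density of $X$ is bounded by $B$.

**(3.2)** If Borel sets $U,U'$ lie in a cube of side $s\ge1$ and are at distance at least $z\geq 1$, then the law of $(X\cap U,X\cap U')$ is within $Bs^B\exp(-z^\gamma/B)$, in total variation, of the product of its marginals.

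**(3.3)** The mean measure of $\Xi$ has a density bounded by $B\exp(-|x|^\gamma/B)$.

The surroundings of a line event, ignoring the other line events and their satellites, have the law $\Pi_1$ of $X\cup\Xi$. The surroundings of background events are described by the reduced Palm measure

$$\Pi_0(\cdot)=E\,\#\{x\in X\cap[0,1]^d:\ X^x\in\cdot\},$$

which has mass $\rho$. **Define $\lambda$ to be the density, with respect to $\Pi_1$, of the absolutely continuous part of $\Pi_0$.** We regard it as a random variable under $\Pi_1$, so that $E\lambda\le\rho$. The last condition is

**(3.4)** $E(1/\lambda)<\infty$.

Condition (3.4) holds automatically in each of the next three models.

*3.2. Model G: Gibbs processes.* There are no satellites, (3.1) and (3.2) hold, and $X$ has a translation-invariant Papangelou intensity $\lambda(x|\xi)$. That is (Nguyen and Zessin, 1979), for $F\ge0$,

$$E\sum_{x\in X}F(x,X\setminus\{x\})=\int E\{\lambda(x|X)F(x,X)\}\,dx. \tag{3.5}$$

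We assume that $\lambda(x|\xi)$ depends only on the points of $\xi$ within a fixed distance $R$ of $x$. Writing $N(x,\xi)$ for their number, we assume also that, for some $a\ge1$,

$$1/\lambda(x|\xi)\le Ba^{N(x,\xi)},\qquad E\big[\{1+\lambda(0|X)\}\,a^{N(0,X)}\big]<\infty.$$

By (3.5), $\lambda=\lambda(0|X)$.

The Poisson process is an example. So are the area-interaction process and the Strauss process without hard core, at small activity. For these, $\lambda(x|\xi)$ is bounded, so iterating (3.5) gives the moment conditions. Condition (3.2) follows from the construction of Ferrari, Fernández and Garcia (2002), which represents $X$ as a function of a Poisson process with an exponentially decaying radius of dependence.

*3.3. Model C: Cox processes.* There are no satellites, and (3.1) and (3.2) hold. The process $X$ is Poisson conditionally on a stationary random intensity $\Lambda$, where

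$$\Lambda\ge\nu>0,\qquad|\log\Lambda(x)-\log\Lambda(x')|\le B|x-x'|.$$

Here $\lambda=E\{\Lambda(0)\,|\,X\}$.

An example is $\Lambda(x)=\nu+\sum_k e^{-|x-z_k|}$, with Poisson centres $z_k$. This is a Poisson cluster process. For such a process the distance in (3.2) is at most a constant times the expected number of clusters meeting both sets.

*3.4. Model E: self-exciting processes.* Immigrants arrive as a Poisson process of rate $\nu>0$. Events have independent, identically distributed magnitudes, which are observed. An event at $x'$ with magnitude $m$ has Poisson offspring with intensity $\phi_m(\cdot-x')$. We assume that $\phi_m(t,y)=0$ for $t\le0$, and that $\theta=E\int\phi_m<1$. Then $\rho=\nu/(1-\theta)$. Line events reproduce like any others, so $\Xi$ is the set of descendants of an event at the origin. Conditions (3.1)–(3.3) are *not* assumed.

Put $\lambda(x|\xi)=\nu+\sum_{(x',m)\in\xi}\phi_m(x-x')$. Under $P_A$, the intensity of $Z$ given its past is $\lambda(x|Z)+\varepsilon1_A(x)$; see Hawkes and Oakes (1974).

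Let $\Xi_x$ denote an independent event at $x$ together with its descendants. Given earlier generations, each generation is Poisson. Applying Mecke's formula to each generation and summing, we obtain

$$E\sum_{x\in X}F(x,X)=\int E\{\lambda(x|X)F(x,X\cup\Xi_x)\}\,dx. \tag{3.6}$$

Since $\Xi$ lies in the future, this shows that $\lambda=\lambda(0|X)\ge\nu$.

The mean density of $\Xi$ is $\Phi=\sum_{k\ge1}(E\phi_m)^{*k}$. If there is just one kernel, bounded by a decaying exponential, then $\Phi$ has a bound of the same form. So does the density of pairs in a common cluster, $\rho\{\Phi(x)+\Phi(-x)+\int\Phi(z)\Phi(z+x)\,dz\}$. In that case (3.1)–(3.3) hold.

For heavy-tailed kernels we use instead the condition

$$\phi_m(t,y)\le e^{B|y-y'|}\phi_m(t,y')\quad\text{for all } m,t,y,y'. \tag{3.7}$$

This permits any decay in time, and spatial factors $(1+y^{\sf T}y/s_m)^{-\kappa}$ with $s_m$ bounded below. It therefore covers the power-law ETAS model of Ogata (1998), with constant immigration rate and unbounded magnitudes.

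## 4. THEORETICAL PROPERTIES

The first result says that spurious lines are unlikely, even if the background intensity varies slowly.

**Theorem 4.1.** *Assume* (3.2). *Under $P_0$, the probability that rule* (2.2) *reports any strip is $O(1/\log\ell)$. If* (3.1) *also holds, this remains true when each point $x$ of $X$ is independently retained with probability $f(x/\ell)$, for a fixed Lipschitz function $f:\mathbb R^d\to[0,1]$.*

The true strip $A\subseteq D$, and $n$, may vary with $\ell$, subject to

$$\delta\le r^{-2},\qquad\mu\ge1,\qquad0<n\le q\mu^{1/2}. \tag{4.1}$$

Define

$$h(\varepsilon,\lambda)=(\varepsilon+\lambda)\log(1+\varepsilon/\lambda)-\varepsilon,\qquad K=K(n)=\mu\,E\,h(n/\mu,\lambda).$$

Let $n_*$ solve $K(n_*)=H$; this is (1.1). We show in section 5.6 that $n_*=o(q\mu^{1/2})$, so the upper limit on $n$ in (4.1) lies well above the threshold.

Measure the agreement between two strips by

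$$\omega(A,A')=\|A\cap A'\|\big/(\|A\|\,\|A'\|)^{1/2}.$$

Say that $A'$ *locates* $A$ if $\omega(A,A')\ge q^{-4}$. The durations and widths then agree to within powers of $\log\ell$, and the velocities differ by at most $\delta/b$ times a power of $\log\ell$.

**Theorem 4.2.** *Assume* (3.1)–(3.4) *and* (4.1), *and that $\liminf n/n_*>1$. Then, with $P_A$-probability tending to 1, rule* (2.2) *reports at least one strip, and every reported strip locates $A$.*

In the self-exciting model, smoothness in space can take the place of rapid mixing.

**Theorem 4.3.** *Assume Model E and* (3.7), *and use $T^+$ in place of $T$ in* (2.2). *Under $P_0$, the probability of any report is $O(1/\log\ell)$. If* (4.1) *holds, $\mu\delta^2\le r^{-1}$ and $\liminf n/n_*>1$, then the conclusion of Theorem 4.2 holds.*

Next we give the converse. The tests and estimators in it may depend on $b$, $\delta$, $n$ and the laws of $X$ and $\Xi$.

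**Theorem 4.4.** *Let $b\le\ell$, $\delta$ and $n$ satisfy* (4.1), *with $\limsup n/n_*<1$. Assume Model G, or Model E, or Model C together with $\delta\mu^{1+1/p}\le r^{-1}$. Then, for every test and every strip-valued estimator $\hat A$,*

$$\inf_AP_A(\text{reject})\le P_0(\text{reject})+o(1),\qquad\inf_AP_A(\hat A\text{ locates }A)\to0.$$

*The infima are over strips in $D$ of duration $b$ and width $\delta$.*

Thus, wherever Theorem 4.4 applies together with Theorem 4.2 or 4.3, detection and location become possible at the same point, $n_*\{1+o(1)\}$. Let $n_{\rm P}$ be the value of $n_*$ when $\lambda\equiv\rho$.

**Corollary 4.5.** *Assume* (3.4), *and that the strip satisfies* (4.1). *Then $n_*\le n_{\rm P}$, with equality if and only if $\lambda=\rho$ almost surely. When there are no satellites, equality holds if and only if $X$ is Poisson. Moreover,*

$$n_*\sim\Big\{\frac{2\mu H}{E(1/\lambda)}\Big\}^{1/2}\quad\text{if }\frac\mu{\log\ell}\to\infty,\qquad\qquad n_*\sim\frac H{\log(H/\mu)}\quad\text{if }\frac\mu{\log\ell}\to0.$$

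Here "Poisson" includes independent marking, if there are marks. In the second regime the background has no first-order effect. In the first, $n_*/n_{\rm P}\to\{\rho E(1/\lambda)\}^{-1/2}$.

For example, take Model E with one bounded kernel, supported on a bounded set of volume $s$. Then $P(\lambda\ne\nu)\le\rho s$, and so $\rho E(1/\lambda)\ge(1-\rho s)/(1-\theta)$. If nine events in ten are aftershocks and $s$ is small, fewer than one third as many line events are needed as in a Poisson pattern of equal intensity. The ratio can be made arbitrarily small by taking $\theta$ near 1 and then $s$ near 0.

## 5. TECHNICAL ARGUMENTS

*5.1. Preliminaries.* We take $\ell$ large throughout. Call a quantity *negligible* if it is $O(\ell^{-k})$ for every $k$. Under (4.1), $\varepsilon\le q$ and $\varepsilon^2\mu\le q^2$. All true and candidate strips satisfy $b\ge r^2/2$ and $p\log\ell\le H=O(\log\ell)$. A cell has volume $\sigma=qr\delta^p\le q/r$, and the cells $A_{i0}$ fill a fraction $1-o(1)$ of $A$.

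Among candidates, each of $b,\delta,u$ takes $O(q^2)$ values, and $g$ takes at most $q$. For given $b$ and $\delta$ there are $O(q^{2p+1}e^H)$ strips. Hence the number of candidates is polynomial in $\ell$, and

$$\sum_{\text{candidates}}\exp\{-H(A)-(2p+9)\log q\}=O(1/q). \tag{5.1}$$

Fix a strip to be tested. The $q$-neighbourhoods of its cells $A_{ij}$ lie in $W$, and are at least $r/2$ apart. By repeated use of (3.2), we may replace the restrictions of $X$ to them by independent copies, at negligible cost in total variation. By (3.3) we may also delete, at negligible cost, all satellites further than $r/10$ from their line event. Call the result the *decoupled model*.

In that model $Q_i$ depends only on its own copies of $X$, and on the line events, with their satellites, whose times lie in the $r/5$-neighbourhood $I_i^+$ of $I_i$. The $I_i^+$ are disjoint, so the $Q_i$ are independent. A superscript $\circ$ indicates a quantity computed without $Y$.

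Put $w=\varepsilon\log(1+\varepsilon)$. Since $h(\varepsilon,\lambda)=\int_0^\varepsilon\log(1+\tau/\lambda)\,d\tau$, concavity of the logarithm gives

$$\tfrac12w\min(1,1/\lambda)\le h(\varepsilon,\lambda)\le w\max(1,1/\lambda). \tag{5.2}$$

Thus $K\asymp\mu w$ under (3.4). For bounded positive $g$, define

$$J(\varepsilon,g)=\varepsilon\int\log(1+\varepsilon g)\,d\Pi_1-\int\{\varepsilon g-\log(1+\varepsilon g)\}\,d\Pi_0.$$

**Lemma 5.1.** *Assume* (3.4). *For each $\eta>0$ there is a weight $g$ such that $J(\varepsilon,g)\ge(1-\eta)Eh(\varepsilon,\lambda)$ for all $\varepsilon>0$. In Model E, $g$ can be chosen to depend only on points with negative times.*

*Proof.* Let $c\in(0,1)$ be rational. Differentiating the two integrands in $g$, and using $\varepsilon^2/(1+\varepsilon)\le w$, we find that for $g,g'$ with values in $[c,1/c]$,

$$|J(\varepsilon,g)-J(\varepsilon,g')|\le c^{-1}w\int|g-g'|\,d(\Pi_0+\Pi_1). \tag{5.3}$$

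Let $g_c$ be $1/\lambda$ truncated to $[c,1/c]$, except that $g_c=c$ on a $\Pi_1$-null set carrying the singular part of $\Pi_0$. Off that set, the integrand of $J$ with respect to $\Pi_1$ is

$$\varepsilon\log(1+\varepsilon g_c)-\lambda\{\varepsilon g_c-\log(1+\varepsilon g_c)\}.$$

This equals $h(\varepsilon,\lambda)$ if $c\le\lambda\le1/c$, and is at least $h(\varepsilon,c)\ge0$ if $\lambda<c$. Everywhere else $g_c=c$, and $\varepsilon c-\log(1+\varepsilon c)\le cw$. Therefore, by (5.2),

$$Eh(\varepsilon,\lambda)-J(\varepsilon,g_c)\le w\{E(1/\lambda;\ \lambda<c)+P(\lambda>1/c)+\rho c\}.$$

The quantity in braces tends to 0 with $c$. Emptiness of rational boxes generates the $\sigma$-field of simple patterns, so $g_c$ is a limit in $L^1(\Pi_0+\Pi_1)$ of weights with values in $[c,1/c]$. Now apply (5.2) and (5.3). In Model E, $g_c$ is a function of the past, and boxes in the past suffice. ∎

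**Lemma 5.2.** *Assume* (3.1)–(3.3) *and* (4.1), *and fix a weight $g$. Let $A'\subseteq A$ be a strip with $b'/b\to1$ and $\delta'/\delta\to1$, and let $u/\varepsilon\to1$. Using the cells of $A'$, put*

$$S=\sum_i\{\log(1+uV_{i0})-uEV^\circ_{i0}\}.$$

*In the decoupled model under $P_A$, $S$ has mean $\mu\{J(\varepsilon,g)+o(w)\}$ and variance $O(\mu w\log q)$. Moreover, $T\ge S-\Delta$, where $\Delta$ has mean and variance $O(\mu w/q)$.*

*Proof.* Write $V=V_{i0}$, and let $\sigma$ be the volume of its cell. Let $\psi(0)=0$, and let $\psi_*$ be the supremum of $|\psi|$ on $[0,\max g]$. We claim that, uniformly in $i$ and $\psi$,

$$E\psi(V^\circ)=\sigma\Big\{\int\psi(g)\,d\Pi_0+o(\psi_*)\Big\},\qquad E\psi(V)-E\psi(V^\circ)=\varepsilon\sigma\Big\{\int\psi(g)\,d\Pi_1+o(\psi_*)\Big\}. \tag{5.4}$$

If the cell contains $N$ background points, then $\psi(V^\circ)$ differs from the sum of $\psi\{g(X^x)\}$ over those points by at most $\psi_*N(N-1)$. That sum has mean $\sigma\int\psi(g)\,d\Pi_0$, and $EN(N-1)\le B\sigma^2$. This gives the first formula.

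The number of line events with time in $I_i^+$ is Poisson, with mean $\varepsilon\sigma\{1+o(1)\}\to0$. If there are none then $V=V^\circ$. With probability $\varepsilon\sigma\{1+o(1)\}$ there is exactly one, and it lies in the cell. The remaining possibilities have probability $o(\varepsilon\sigma)$.

Given a single line event in the cell, the chance that the cell also contains a background point or a satellite is $O(\sigma)$. If it does not, then $V^\circ=0$ and $V$ is the weight of the line event. That weight is distributed as $g$ under $\Pi_1$. This proves the second formula.

Apply the first formula to $\psi(z)=\log(1+uz)-uz$, for which $\psi_*=O(w)$. Apply the second to $\psi(z)=\log(1+uz)$, for which $\psi_*=O(w/\varepsilon)$. Adding, summing over $i$, and using (5.3) to replace $u$ by $\varepsilon$, we obtain the mean of $S$.

By (5.4), $P(V\ne0)=O\{\sigma(1+\varepsilon)\}$. Hence

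$$\operatorname{var}S=O\{\mu(1+\varepsilon)\log^2(1+\varepsilon)\}=O(\mu w\log q).$$

Finally, $T\ge S-\Delta$ with $\Delta=u\sum_i(\bar V_i-EV^\circ_{i0})$. Cells with $j\ne0$ are at distance at least $r$ from $A$, so their variables are unaffected by $Y$. All the $V_{ij}$ are therefore independent. By (5.4), $E\Delta=O(\mu\varepsilon^2/M)$ and $\operatorname{var}\Delta=O\{\mu\varepsilon^2(M+\varepsilon)/M^2\}$. It remains to note that $\varepsilon^2\le(1+q)w$. ∎

*5.2. Proof of Theorem 4.1.* In the decoupled model under $P_0$, the $V_{ij}$ for a given $i$ are independent and identically distributed. The ratios $(1+uV_{ij})/(1+u\bar V_i)$ average to 1 over $j$. Hence $EQ_i=1$ and $Ee^T=1$. Markov's inequality and (5.1) give the first assertion, because polynomially many negligible errors have a negligible sum.

Now suppose the points are thinned. Define $V^*_{ij}$ using the retention function $f\{(x-3rj\mathbf e)/\ell\}$, where $\mathbf e$ is the first spatial unit vector, and using the same uniform variables for the thinning. For given $i$ the $V^*_{ij}$ are independent and identically distributed, and $V^*_{i0}=V_{i0}$.

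The two retention functions differ by $O(rq^2/\ell)$. We can have $V_{ij}\ne V^*_{ij}$ only if they treat differently a point of the cell, or a point within $q$ of a point of the cell. By (3.1), this has probability at most

$$\{\rho+B(2q)^d\}\,\sigma\cdot O(rq^2/\ell).$$

Such changes alter $Q_i$ by at most $uq(1+uq)$. Hence $EQ_i\le1+u\sigma\ell^{-1+o(1)}$. Since $u\mu\le q\ell^{1/2}$, we get $Ee^T\le1+o(1)$, and conclude as before. ∎

*5.3. Proof of Theorem 4.2.* The function $K(n)$ is convex and increasing, with $K(0)=0$. Hence $\liminf K/H>1$. In particular, $\varepsilon\ge\ell^{-1/2}$.

Choose grid values with $b'/b\in[1-4/q,1-2/q]$ and $\delta'/\delta\in[1-6/q,1-4/q]$. Round to the grid first $t_0$, then the position of the axis at the new central time, and then $v$, the last towards zero. This gives a candidate strip $A'\subseteq A$ with $H(A')=H+o(1)$. Let $u$ be the largest grid value not exceeding $\varepsilon$. Take $g$ from Lemma 5.1; it eventually belongs to $\mathcal G_\ell$.

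Since $K\ge H\asymp q$, Lemma 5.2 and Chebyshev's inequality give $T\ge(1-\eta)K-o_p(K)$. For small $\eta$, therefore, $A'$ is reported with probability tending to 1.

Next let $(A',u,g)$ be any candidate with $\omega(A,A')<q^{-4}$, and work in its decoupled model. Let $n_i$ be the expected number of line events with time in $I_i^+$. If there are none then $Q_i=Q_i^\circ$, which has mean 1 and is independent of $Y$. Otherwise $Q_i\le1+uq\,\#(Z\cap A'_{i0})$. Counting line events, background points and satellites separately, we get

$$EQ_i\le1+uq\{\varepsilon\|A\cap A'_{i0}\|+(\rho+B)\,n_i\,qr\delta'^{\,p}\}.$$

Now $\sum_in_i\le2\varepsilon\delta^p\min(b,b')$ and $u\varepsilon\le q^2(\mu\mu')^{-1/2}$. Consequently,

$$\log Ee^T\le q^3\omega(A,A')+O\{q^4r(\delta\delta')^{p/2}\}\le q^{-1}+O(q^4/r).$$

By (5.1), the probability that any such candidate is reported is $O(1/q)$. ∎

*5.4. Proof of Theorem 4.3.* Fix a candidate $(A',u,g)$. Let $\beta(t)$ and $\beta^+(t)$ be the integrals of $\lambda(\cdot|Z)$ over the sections of $A'$ and $A'^+$ at time $t$. By (3.7),

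$$(1+\zeta)^{-1}\le q^{2p}\beta/\beta^+\le1+\zeta. \tag{5.5}$$

Regard $T^+$ as accumulating in time. Put $z=uG$ and $z'=(1+\zeta)q^{-2p}z$, both of which are predictable. Under $P_0$, the drift of $e^{T^+}$ divided by its current value is

$$e^{-z'}(\beta^++\beta z)-\beta^+\le\beta^+\{e^{-z'}(1+z')-1\}\le0.$$

So $e^{T^+}$ is a nonnegative supermartingale, and $E_0e^{T^+}\le1$.

Under $P_A$, this relative drift increases by at most $\varepsilon uq$ times the volume of the section of $A\cap A'$. Hence $E_Ae^{T^+}\le\exp\{q^3\omega(A,A')\}$. By (5.1), the first assertion holds, and with $P_A$-probability tending to 1 every reported strip locates $A$.

To prove that something is reported, we need two facts. First, $X$ is a translation-covariant function of an independently marked Poisson process, so covariances of bounded functionals of $X$ vanish at infinite separation. It follows by truncation that, for fixed integrable $F$,

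$$\text{the average of } F(X-x) \text{ over a strip, or its axis, tends to } EF(X) \text{ in } L^1 \text{ as } b\to\infty. \tag{5.6}$$

This does not use (3.7).

Secondly, $\Phi$ inherits (3.7), so $\Phi(t,y)\le\text{const.}\int\Phi(t,y')\,dy'$. The mean density of satellites is therefore

$$E\{\lambda(x|Z)-\lambda(x|X)\}=\varepsilon\int_A\Phi(x-x')\,dx'=O(\varepsilon\delta^p)\to0, \tag{5.7}$$

uniformly in $x$. The chance that $Y$ has a point within a fixed distance of a given point is also $O(\varepsilon\delta^p)$.

Choose $A'\subseteq A$ and $u$ as in section 5.3, and take $g$ from Lemma 5.1, depending only on the past. By (5.7), the martingale part of $T^+$ has variance

$$O\{\mu(1+\varepsilon)\log^2(1+\varepsilon)+\mu\varepsilon^2/q^2\}=O(K\log q).$$

By (5.5), its compensator is at least

$$\int_{A'}\big[\varepsilon\log(1+uG)-\lambda(x|Z)\{uG-\log(1+uG)\}\big]dx-3\zeta u\int_{A'}G\,\lambda(x|Z)\,dx-O(\mu\varepsilon^2/q^2).$$

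The second term has mean $O(q^4\delta\mu^{1/2})\to0$, and the third is $o(K)$.

In the first integral, replace $u$ by $\varepsilon$, then $\lambda(x|Z)$ by $\lambda(\bar x|X)$, and then $G(x)$ by $g(X-\bar x)$. By (3.7), (5.7) and the independence of $X$ and $Y$, the total change is $o(\mu w)$ in $L^1$. The new integrand is a linear combination, with coefficients $O(w)$, of finitely many fixed integrable functionals of $X-\bar x$. Its mean is $J(\varepsilon,g)$. By (5.6), $T^+\ge(1-\eta)K-o_p(K)$, as required. ∎

*5.5. Proof of Theorem 4.4.* In Models G and E we allow all of $Z$ to be observed, which only strengthens the conclusion. In Model C we observe $Z\cap W$. Write $L_A=dP_A/dP_0$; its existence is shown below. Estimates are uniform in $A$.

*Step 1: Reduction.* By convexity, $K\le(1-4\alpha)H$ for some $\alpha\in(0,\frac14)$. Let $\mathcal F$ consist of the strips with time range $[jb,(j+1)b]\subseteq[0,\ell]$, for integer $j$, and with

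$$y_0\in2\delta\mathbb Z^p\cap[\ell/4,3\ell/4]^p,\qquad v\in(\ell^\alpha\delta/b)\mathbb Z^p,\qquad|v|\le\ell^{-\alpha}.$$

Then $\#\mathcal F\ge\text{const.}\,e^H\ell^{-2p\alpha}\ge\text{const.}\,e^{(1-2\alpha)H}$. Distinct members overlap for a time at most $2b\ell^{-\alpha}$, so

$$\|A\cap A'\|\le2\mu\ell^{-\alpha}. \tag{5.8}$$

Fix $\eta\in(0,\alpha)$ so small that $e^{4\eta H}\le\ell^{\alpha/2}$. We shall construct observable events $\mathcal E_A\subseteq\{\log L_A\le K+\eta H\}$, and events $\mathcal E'_A$ that may involve unobserved variables, such that

$$P_A(\mathcal E_A\cap\mathcal E'_A)\to1,\qquad\frac1{\#\mathcal F}\sum_{A'\ne A}E_A\big(L_{A'}1_{\mathcal E_{A'}};\ \mathcal E_A\cap\mathcal E'_A\big)\le1+o(1). \tag{5.9}$$

To see that this suffices, draw $A$ uniformly from $\mathcal F$ and then sample from $P_A$. Denote the joint law by $\bar P$. Put $\bar L=(\#\mathcal F)^{-1}\sum_AL_A1_{\mathcal E_A}$. Since $e^{K+\eta H}/\#\mathcal F=O(e^{-\alpha H})$, (5.9) gives

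$$\bar E(\bar L;\ \mathcal E_A\cap\mathcal E'_A)\le1+o(1).$$

Also, $\bar E(1/\bar L;\ \mathcal E_A)=P_0(\bar L>0)\le1$. Thus the nonnegative variable $\bar L+1/\bar L-2$ has vanishing mean on an event of probability tending to 1. Hence $\bar L\to1$ in $\bar P$-probability. For any test $\varphi$ and any $c>1$,

$$\bar E\varphi\le E_0(\bar L\varphi;\ \bar L\le c)+o(1)\le cE_0\varphi+o(1).$$

This is the first assertion of the theorem.

For the second, note that $\omega$ is the inner product of normalised indicator functions. If one strip locates $k$ members of $\mathcal F$, then (5.8) and the Cauchy–Schwarz inequality give $k^2q^{-8}\le k+2k^2\ell^{-\alpha}$. So $k\le2q^8$, and

$$\bar P(\hat A\text{ locates }A)\le2q^8e^{K+\eta H}/\#\mathcal F+o(1)\to0.$$

*Step 2: Proof of* (5.9) *in Model E.* Adding $\Xi_x$ changes nothing before the time of $x$. Applying (3.6) to the latest of $k$ points, then to the next latest, and so on, we obtain

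$$E\Big\{F(X)\sum_{\{x_1,\dots,x_k\}\subseteq X\cap A}\ \prod_i\lambda(x_i|X)^{-1}\Big\}=\frac1{k!}\int_{A^k}EF(X\cup\Xi_{x_1}\cup\dots\cup\Xi_{x_k})\,dx_1\cdots dx_k.$$

Multiplying by $e^{-n}\varepsilon^k$ and summing shows that

$$L_A=e^{-n}\prod_{x\in Z\cap A}\{1+\varepsilon/\lambda(x|Z)\}.$$

Under $P_A$, the martingale part of $\log L_A$ has variance $O(\mu w\log q)=o(H^2)$, since $\lambda(x|Z)\ge\nu$. Its compensator is

$$\int_Ah\{\varepsilon,\lambda(x|Z)\}\,dx\le\int_Ah\{\varepsilon,\lambda(x|X)\}\,dx=K\{1+o_p(1)\}.$$

For the last step, pass to a subsequence along which $\varepsilon$ converges in $[0,\infty]$. Then $h(\varepsilon,\cdot)/w$ converges boundedly on $[\nu,\infty)$, and (5.6) applies. So $\mathcal E_A=\{\log L_A\le K+\eta H\}$ has probability tending to 1.

Under $P_A$, the relative drift of $L_{A'}$ is the integral of $\varepsilon^2/\lambda(x|Z)$ over the section of $A\cap A'$. Hence, by (5.8),

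$$E_AL_{A'}\le\exp(\varepsilon^2\|A\cap A'\|/\nu)\to1.$$

This proves (5.9), with $\mathcal E'_A$ the sure event.

*Step 3: An information inequality.* From now on we treat Models G and C, so $Y$ is Poisson. In Model C put $e(\xi)=\exp(-\int_W\Lambda)\prod_{x\in\xi}\Lambda(x)$ and

$$\lambda(x|\xi)=E\{\Lambda(x)e(\xi)\}/Ee(\xi)=E\{\Lambda(x)\,|\,X\cap W=\xi\}\ge\nu. \tag{5.10}$$

By Mecke's formula, (3.5) then holds for $X\cap W$. In that model all patterns below are restricted to $W$.

Let $Z_\tau=X\cup Y_\tau$, where $Y_\tau$ is an increasing family of Poisson processes of rate $\tau$ on $A$. Define $\Psi_\tau(z,z')=\log(1+\tau/z')+(z-z')/(\tau+z')$. We claim that

$$E_A\log L_A\le\int_0^\varepsilon\!\!\int_AE\,\Psi_\tau\{\lambda(x|X),\lambda(x|Z_\tau)\}\,dx\,d\tau. \tag{5.11}$$

Iterating (3.5) shows that the law of $Z_\tau$ has density

$$L_\tau(\xi)=e^{-\tau\mu}\sum_{k\ge0}\frac{\tau^k}{k!}\sum_{x_1,\dots,x_k}\ \prod_{i=1}^k\lambda(x_i\,|\,\xi\setminus\{x_1,\dots,x_i\})^{-1}$$

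with respect to that of $X$. The inner sum is over ordered $k$-tuples of distinct points of $\xi\cap A$, and has $P_0$-mean $\mu^k$.

If $N$ counts the points within $R$ of $A$ (take $R=0$ in Model C), then $e^{-\tau\mu}\le L_\tau\le(1+\tau Ba^N)^N$ for suitable $B$ and $a$. So, by (3.1), the logarithms below are integrable. Moreover, $\partial_\tau\log L_\tau\ge-\mu$, and its mean at $Z_\tau$ is $E\,\partial_\tau L_\tau(X)=0$. Compensating the jumps of $\tau\mapsto\log L_\tau(Z_\tau)$ therefore gives

$$E_A\log L_A=\int_0^\varepsilon\!\!\int_AE\log\frac{L_\tau(Z_\tau\cup\{x\})}{L_\tau(Z_\tau)}\,dx\,d\tau.$$

Use $\log z\le\log z_0+z/z_0-1$, where $z$ is the displayed ratio and $z_0=1+\tau/\lambda(x|Z_\tau)$. We have

$$\begin{aligned}\int_AE(z/z_0)\,dx&=\int_AE\,\frac{L_\tau(X\cup\{x\})\,\lambda(x|X)}{\tau+\lambda(x|X)}\,dx\\&=E\sum_{x\in Z_\tau\cap A}\frac1{\tau+\lambda(x|Z_\tau\setminus\{x\})}=\int_AE\,\frac{\tau+\lambda(x|X)}{\tau+\lambda(x|Z_\tau)}\,dx.\end{aligned}$$

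The first equality is a change of measure. The second is (3.5), followed by the reverse change of measure. The third applies (3.5) to the points of $X$, and Mecke's formula to those of $Y_\tau$. This proves (5.11).

*Step 4: Evaluating the information.* We show that

$$E_A\log L_A\le K+o(1). \tag{5.12}$$

Recall that $K=\mu\int_0^\varepsilon E\log(1+\tau/\lambda)\,d\tau$.

In Model G, the variable $N'=N(x,Y_\tau)$ is Poisson with mean $O(\tau\delta^p)$, and is independent of $X$. If $N'=0$, then $\Psi_\tau$ in (5.11) equals $\log\{1+\tau/\lambda(x|X)\}$. Otherwise it is at most $\{\tau+\lambda(x|X)\}Ba^{N(x,X)+N'}$. The second case contributes $O\{(1+\tau)\tau\delta^p\}$ to the mean. This integrates to $O(q^3\delta^p)\to0$.

In Model C, $\Psi_\tau$ is affine in its first argument, so by (5.10) that argument may be replaced by $\Lambda(x)$. Put $s=\delta(\mu q^{10})^{1/p}$. Move the points of $Y_\tau$ spatially, by independent vectors uniform on $[-s,s]^p$, and call the resulting full pattern $Z'_\tau$.

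By (5.10), this changes $\log\lambda(x|\cdot)$ by at most $2Bs\,\#Y_\tau$. For $z'\ge\nu$, the derivative of $\Psi_\tau\{\Lambda(x),z'\}$ with respect to $\log z'$ is at most $1+\Lambda(x)/\nu$ in absolute value. Replacing $Z_\tau$ by $Z'_\tau$ therefore changes the right side of (5.11) by

$$O(sn^2)=O(q^{12}\delta\mu^{1+1/p})\to0.$$

The moved points form a Poisson process whose intensity $f_\tau$ has integral $\tau\mu$ and is bounded by $\tau(\delta/s)^p$. Given $\Lambda$, let $D_\tau$ be the density of $Z'_\tau$ with respect to $X$. The Poisson likelihood formula gives

$$E_0\{(D_\tau-1)^2\,|\,\Lambda\}=\exp\Big(\int f_\tau^2/\Lambda\Big)-1=O(\mu^{-1}q^{-8}), \tag{5.13}$$

uniformly in $\Lambda$. Since $|\Psi_\tau|\le\text{const.}\{q+\Lambda(x)\}$, replacing $Z'_\tau$ by $X$ changes the right side of (5.11) by a further $O(n\mu^{-1/2}q^{-3})\to0$.

Finally, by (5.10),

$$E\,\Psi_\tau\{\Lambda(x),\lambda(x|X)\}=E\log\{1+\tau/\lambda(x|X)\}\le E\log(1+\tau/\lambda).$$

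The inequality is Jensen's, since (5.10) conditions only on $X\cap W$. This proves (5.12).

*Step 5: Proof of* (5.9) *in Models G and C.* Let $S_A$ be the statistic of Lemma 5.2 with $A'=A$ and $u=\varepsilon$, and with $g$ given by Lemma 5.1 for $\eta/2$. Those lemmas give

$$P_A(S_A\ge K-\eta H)\to1.$$

In the decoupled model $E_0e^{S_A}\le1$. Hence, apart from negligible terms,

$$P_A(\log L_A\le K-2\eta H)\le P_A(S_A<K-\eta H)+e^{K-2\eta H}e^{-K+\eta H}\to0.$$

The same argument works for every $\eta>0$. Since $E_A(\log L_A)_-\le1$ and $K\le H$, it follows that $E_A(K-\log L_A)_+=o(H)$. By (5.12), $E_A(\log L_A-K)_+=o(H)$ too. Therefore the event

$$\mathcal E_A=\{\log L_A\le K+\eta H,\ \ S_A\ge K-\eta H\}$$

has $P_A$-probability tending to 1.

Call $A'\ne A$ *near* to $A$ if their distance is at most $r$, and *far* otherwise. Near strips have centres $y_0$ within $2\ell^{1-\alpha}$ of that of $A$. They form a fraction $O(\ell^{-\alpha})$ of $\mathcal F$.

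For a near pair, write $V_i$ and $V'_i$ for the variables of the two central cells in $I_i$, taking a variable to be zero if its cell is absent. By (3.1),

$$E_0V_iV'_i=O(\|A_{i0}\cap A'_{i0}\|+\sigma^2).$$

By (3.2), the pairs $(V_i,V'_i)$ may be made independent at negligible cost. Then, by (5.8),

$$\log E_0e^{S_A+S_{A'}}\le\varepsilon^2\sum_iE_0V_iV'_i=O\{q^2(\ell^{-\alpha}+\sigma)\}\to0.$$

It follows that

$$E_0(L_AL_{A'};\ \mathcal E_A\cap\mathcal E_{A'})\le e^{2K+2\eta H}P_0(S_A+S_{A'}\ge2K-2\eta H)=O(e^{4\eta H}).$$

So near strips contribute $O(\ell^{-\alpha/2})$ to the average in (5.9).

For a far pair in Model G, $L_{A'}(Z)=L_{A'}(X)$, which has mean 1. We take $\mathcal E'_A$ to be the sure event.

In Model C, take

$$\mathcal E'_A=\{\#Y\le q^2\mu^{1/2},\ \ D_\varepsilon(Z'_\varepsilon)\le1+q^{-1}\}.$$

Its probability tends to 1, by Markov's inequality and (5.13). We have

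$$L_{A'}(\xi)=e^{-n}E\Big[e(\xi)\prod_{x\in\xi\cap A'}\{1+\varepsilon/\Lambda(x)\}\Big]\Big/Ee(\xi).$$

For far $A'$, the points of $Y$ miss $A'$ both before and after they are moved. Hence $L_{A'}(Z)\le e^{2Bs\,\#Y}L_{A'}(Z'_\varepsilon)$, and

$$E_A(L_{A'};\ \mathcal E'_A)\le\exp(2Bsq^2\mu^{1/2})\,(1+q^{-1})\,E_0L_{A'}\to1.$$

This establishes (5.9), and with it the theorem. ∎

*5.6. Proof of Corollary 4.5.* The function $h(\varepsilon,\cdot)$ is strictly convex and strictly decreasing, and $E\lambda\le\rho$. Thus $Eh(\varepsilon,\lambda)\ge h(\varepsilon,\rho)$, with equality if and only if $\lambda=\rho$ almost surely. That is equivalent to $\Pi_0=\rho\Pi_1$. Without satellites it is Mecke's equation, which characterises the Poisson process (Last and Penrose, 2017, Theorem 4.1).

Put $\varepsilon_*=n_*/\mu$. By (5.2), $\mu\varepsilon_*\log(1+\varepsilon_*)\asymp q$. So $\varepsilon_*\to0$ in the first regime, and $\varepsilon_*\to\infty$ in the second. By (5.2) and dominated convergence, $Eh(\varepsilon,\lambda)\sim\frac12\varepsilon^2E(1/\lambda)$ as $\varepsilon\to0$, and $Eh(\varepsilon,\lambda)\sim\varepsilon\log\varepsilon$ as $\varepsilon\to\infty$. Solving $K=H$ gives the two formulae.

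In every case $\varepsilon_*=O(q)$, and so $n_*^2/\mu\asymp q\varepsilon_*/\log(1+\varepsilon_*)=O(q^2/\log q)$. Hence $n_*=o(q\mu^{1/2})$, as claimed in section 4. ∎

## REFERENCES

ARIAS-CASTRO, E., CANDÈS, E.J. AND DURAND, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39**, 278–304.

ARIAS-CASTRO, E., CASTRO, R.M., TÁNCZOS, E. AND WANG, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113**, 789–801.

ARIAS-CASTRO, E., DONOHO, D.L. AND HUO, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51**, 2402–2425.

ARIAS-CASTRO, E., DONOHO, D.L. AND HUO, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34**, 326–349.

BROADBENT, S. (1980). Simulating the ley hunter. *J. Roy. Statist. Soc.* Ser. A **143**, 109–140.

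FERRARI, P.A., FERNÁNDEZ, R. AND GARCIA, N.L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* **102**, 63–88.

GJOKA, A., HENDERSON, R. AND OMAN, P. (2024). Detecting filamentarity in climate and galactic spatial point processes. arXiv:2411.06923.

HALL, P. AND JIN, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686–1732.

HALL, P., TAJVIDI, N. AND MALIN, P.E. (2006). Locating lines among scattered points. *Bernoulli* **12**, 821–839.

HAWKES, A.G. AND OAKES, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* **11**, 493–503.

KENDALL, D.G. AND KENDALL, W.S. (1980). Alignments in two-dimensional random sets of points. *Adv. Appl. Probab.* **12**, 380–424.

LAST, G. AND PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

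LOH, J.M. AND ZHU, Z. (2007). Accounting for spatial correlation in the scan statistic. *Ann. Appl. Statist.* **1**, 560–584.

NGUYEN, X.X. AND ZESSIN, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* **88**, 105–115.

OGATA, Y. (1998). Space–time point-process models for earthquake occurrences. *Ann. Inst. Statist. Math.* **50**, 379–402.

RAMDAS, A. AND WANG, R. (2024). Hypothesis testing with e-values. arXiv:2410.23614.

STOYAN, D. AND GRABARNIK, P. (1991). Second-order characteristics for stochastic structures connected with Gibbs point processes. *Math. Nachr.* **151**, 95–100.

WALTHER, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38**, 1010–1033.

ZHOU, W., XIE, L. AND ZHU, S. (2026). Score-based change-point detection and region localization for spatio-temporal point processes. arXiv:2602.04798.

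ZHUANG, J., OGATA, Y. AND VERE-JONES, D. (2002). Stochastic declustering of space–time earthquake occurrences. *J. Amer. Statist. Assoc.* **97**, 369–380.
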